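# A Causal Semantics for Embedded Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Embedded Bayesian network classifiers (EBNCs), and the softmax polynomial regressions that contain them, are low-dimensional local models for discrete Bayesian networks. Heckerman and Meek, who introduced EBNCs, knew of no semantic justification for them. We give one. Suppose that data come from a network with generic parameters and any number of hidden variables, and that a network for the observed variables is selected by BIC with no allowance for the hidden ones. We show that, in the large-sample limit, the families that receive an unsaturated regression are exactly the fully observed unsaturated families of the generating network. For example, a variable that receives a main-effects regression on three or more inputs has those inputs as its direct causes, and has no hidden direct cause. This conclusion holds even when the data exhibit no conditional independence. We also determine exactly which such conclusions survive selection bias. The proofs rest on a complete extension of d-separation to log-linear interactions of every order. Finally, when regressions of bounded degree can represent the data, we find the direct causes using polynomially many regressions and small tables, with no bound on the number of parents.

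## 1 Introduction

A node with many parents is usually given a regression rather than a table. Heckerman and Meek (2019) proposed a general way to obtain such a model: take the posterior distribution of the node in a second Bayesian network. They called the result an *embedded Bayesian network classifier* or EBNC, showed that it is a softmax polynomial regression, and gave a score for learning networks that contain EBNCs. They left open what such a model means. In this paper, we show that it means direct, unconfounded causation. Summing out a hidden cause creates interactions of every order, and a regression that runs against the causal order is wasteful. Consequently, apart from an ambiguity that we identify, the score retains a regression with missing interactions only where that regression is a mechanism of the generating network.

The standard approach to causal discovery with hidden variables and selection bias uses conditional independence (Spirtes et al., 1995), and is complete for that information (Zhang, 2008). Evans (2018) characterized the further equality constraints that hold for unrestricted tables with hidden variables. Neither approach orients an arc of a complete graph. Scores that ignore hidden variables are known to yield inclusion-optimal networks (Chickering and Meek, 2002) and some valid causal conclusions (Mani et al., 2006; Ogarrio et al., 2016), but these conclusions also rest on independence. Structure learning with logistic local models has been studied for fully observed networks (Gu et al., 2019; Deng and Aragam, 2025; Deng et al., 2026). Closest in spirit to our work are methods for continuous variables that recognize unconfounded mechanisms by their additive noise (Tashiro et al., 2014; Maeda and Shimizu, 2021). For categorical variables, we use instead the familiar failure of logistic regression to survive the omission of a covariate (e.g., Gail et al., 1984).

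In Section 2, we define the models. In Section 3, we give a complete graphical criterion for the interactions in any marginal distribution, and show that a causal family can be recognized from a single table. In Section 4, we show that every optimal network for the observed variables is equivalent to one built along a causal ordering. In Section 5, we prove the main result (Theorem 4) and show that its conditions are necessary. In Section 6, we give a procedure that avoids the search over networks.

Our results are asymptotic, and they exclude a set of parameter values of measure zero. A weak hidden cause produces weak interactions, and we claim no sample size that works uniformly. Also, the results find a mechanism only if it is an unsaturated regression on observed parents. The other mechanisms may be unrestricted tables.

We denote variables by upper-case letters, sets of variables by bold-face letters, and their states by the corresponding lower-case letters. Variable $X$ has states $0,\ldots,r_X-1$, where $r_X\ge2$. Distributions are strictly positive unless we take a limit. The *family* $\mathbf{Fa}_Y$ of node $Y$ consists of $Y$ and its parents $\mathbf{Pa}_Y$. Each node is its own ancestor and descendant. A *complex* is a non-empty collection of sets that is closed under taking subsets. Its *degree* is the size of its largest member. The complex *generated* by some sets consists of all their subsets.

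## 2 Networks that Contain EBNCs

Consider three accounts of binary variables $X_1,X_2,X_3$, and $Y$.

1. A hidden variable $H$ is a parent of each $X_i$, and $Y$ is a main-effects logistic regression on the $X_i$.
2. The network is the same, except that $H$ is also a parent of $Y$.
3. The network is a naive-Bayes model with root $Y$.

Conditional independence cannot separate the first two accounts, because neither implies any independence among the four variables. The form of $p(y|\mathbf x)$ cannot separate the first and third, because in both it is a naive-Bayes EBNC. We shall see that the score separates all three.

**Definition** *A* structure $\mathbf m$ *is a directed acyclic graph together with a complex $\Delta_Y$ for each node $Y$, the union of whose members is $\mathbf{Pa}_Y$. Its model $M(\mathbf m)$ consists of the distributions that factor according to the graph and satisfy*

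$$\log\frac{p(y|\mathbf{pa}_Y)}{p(0|\mathbf{pa}_Y)}=\sum_{\mathbf T\in\Delta_Y}f_{\mathbf T}(y,\mathbf t)\tag{1}$$

*for some functions $f_{\mathbf T}$. The sets $\mathbf T\cup\{Y\}$ with $\mathbf T\in\Delta_Y$ are the* terms with head $Y$. *Node $Y$ is* saturated *if $\mathbf{Pa}_Y\in\Delta_Y$. Two structures are* equivalent *if they have the same model.*

A saturated node has an unrestricted table. We expand Equation 1 in products of indicators of non-zero states, and call the weights *coefficients*. Their total number is

$$d(\mathbf m)=\sum_{\text{terms }\mathbf T}\ \prod_{X\in\mathbf T}(r_X-1).\tag{2}$$

Take an ordering consistent with $\mathbf m$, and use the log odds of each variable given its predecessors as coordinates on the open simplex. In these coordinates, $M(\mathbf m)$ is a linear subspace. It is therefore a closed connected submanifold of dimension $d(\mathbf m)$. In particular, $M(\mathbf m)\subsetneq M(\mathbf m')$ implies $d(\mathbf m)<d(\mathbf m')$.

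An EBNC for $Y$ given $\mathbf X$ is the conditional distribution $p(y|\mathbf x)$ of another network for $Y$ and $\mathbf X$, with tables $\theta$. Its log odds are

$$\log\frac{\theta(y|\mathbf{pa}_Y)}{\theta(0|\mathbf{pa}_Y)}+\sum_{X}\log\frac{\theta(x|\mathbf a_X,y)}{\theta(x|\mathbf a_X,0)},$$

where the sum is over the children of $Y$ in that network and $\mathbf A_X$ denotes the other parents of $X$. This expression is a case of Equation 1, with the complex generated by the parents of $Y$ in the embedded network and the sets $\mathbf A_X\cup\{X\}$. We discard inputs that lie in none of these sets. Thus, a network of EBNCs has a structure $\mathbf m$, and the rank that Heckerman and Meek use as its dimension is $d(\mathbf m)$. We do not need an EBNC to fill out its regression model.

Throughout, the data come from a *generating network* with structure $\mathbf g$, whose arcs we interpret causally. Each of its local distribution functions is a regression or an EBNC, with its own parameters. Its nodes are the observed variables $\mathbf O$, any finite number of hidden variables, and a possibly empty set $\mathbf S$ of childless binary *selection variables*. A case is recorded when every selection variable equals 1. We write $p$ for the distribution of $\mathbf O$ given this event.

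The *binary version* of the generating network has the same structure, two states for each variable, and a regression at each node. To *lift* a binary distribution, we replace each state 1 independently by a uniformly chosen non-zero state of the original variable.

**Lemma 1** *Let $F$ be a real-analytic function of the distribution of $\mathbf O$. If $F$ is non-zero at the lift of some distribution from the binary version, then $F(p)\ne0$ for almost all parameters of the generating network.*

**Proof:** The parameter space is open and connected, so it suffices to show that $F(p)$ is not identically zero. Lifts of binary regressions and binary EBNCs are regressions and EBNCs of the same structure.

In a binary EBNC, the first log ratio above is arbitrary. For each child and each $\mathbf a_X$, the two log ratios can take any values of opposite sign. These quantities therefore fill a non-empty open set, and the linear map from them to the regression coefficients is onto. Hence a binary EBNC contains a non-empty open set of regressions. After lifting, $F$ is a non-zero analytic function of the coefficients of the binary version, and cannot vanish on a product of such open sets. □

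## 3 Interactions in the Presence of Hidden Variables

For $\mathbf T\subseteq\mathbf W\subseteq\mathbf O$, define

$$\partial_{\mathbf T}f(\mathbf w)=\sum_{\mathbf U\subseteq\mathbf T}(-1)^{|\mathbf U|}f(\mathbf w\text{ with }\mathbf U\text{ set to }0).$$

Let $K_p(\mathbf W)$ consist of the sets $\mathbf T\subseteq\mathbf W$ such that $|\mathbf T|\le1$ or $\partial_{\mathbf T}\log p(\mathbf w)$ is not identically zero. By Möbius inversion, it is the smallest complex containing the singletons for which $\log p(\mathbf w)$ is a sum of functions of its members. A pair is absent exactly when its two variables are independent given the rest of $\mathbf W$.

For $Y\notin\mathbf W$, let $K_p(Y|\mathbf W)$ consist of the sets $\mathbf T\subseteq\mathbf W$ with $\mathbf T\cup\{Y\}\in K_p(\mathbf W\cup\{Y\})$. This is the smallest complex for a regression of $Y$ on $\mathbf W$. Thus, for a structure $\mathbf m$ on $\mathbf O$ and any ordering consistent with it,

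$$p\in M(\mathbf m)\iff K_p(Y\,|\,\text{predecessors of }Y)\subseteq\Delta_Y\ \text{ for all }Y.\tag{3}$$

We now compute these complexes from $\mathbf g$. Let $\mathbf A(\mathbf W)$ be the set of ancestors of $\mathbf W\cup\mathbf S$. Link two nodes of $\mathbf A(\mathbf W)\setminus\mathbf W$ when both lie in the family of some node of $\mathbf A(\mathbf W)$. We call the connected components the *clusters* of $\mathbf W$.

For a cluster $\mathbf C$, let $\mathbf E(\mathbf C)$ be the set of nodes in $\mathbf A(\mathbf W)$ whose families meet $\mathbf C$, and let $\overline{\mathbf C}$ be the union of those families. The *boundary* of $\mathbf C$ is $\overline{\mathbf C}\setminus\mathbf C$, which is a subset of $\mathbf W$. Each node of $\mathbf C\setminus\mathbf S$ has a child in $\mathbf E(\mathbf C)$. Following such children, we find that

$$\text{each node of }\mathbf E(\mathbf C)\text{ is an ancestor of }\mathbf S\text{ or of the boundary of }\mathbf C.\tag{4}$$

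Let $K_{\mathbf g}(\mathbf W)$ be the complex with the following generators:

- the boundary of each cluster of $\mathbf W$;
- the set $\mathbf{Pa}_Y$ and the terms with head $Y$, for each $Y$ with $\mathbf{Fa}_Y\subseteq\mathbf W$.

In the first account of Section 2, $K_{\mathbf g}(\mathbf O)$ is generated by $\{X_1,X_2,X_3\}$ and the pairs $\{X_i,Y\}$. In the second, it contains every set. In the third, it is generated by the pairs $\{X_i,Y\}$ alone.

**Theorem 1** *For all parameters and all $\mathbf W\subseteq\mathbf O$, we have $K_p(\mathbf W)\subseteq K_{\mathbf g}(\mathbf W)$. For almost all parameters, equality holds for every $\mathbf W$.*

When equality holds for every $\mathbf W$, we say that $p$ is *faithful* to $\mathbf g$. The inclusion is in the spirit of Asmussen and Edwards (1983) and Tian and Pearl (2002). For pairs and unrestricted tables, equality is the completeness of d-separation (Geiger and Pearl, 1990; Meek, 1995; see also Boeken et al., 2024). We borrow from that work the idea of passing to a singly connected subgraph.

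**Proof:** Nodes outside $\mathbf A(\mathbf W)$ sum out of the joint distribution. The family of each remaining node lies in $\mathbf W$ or meets exactly one cluster. In the first case, the logarithm of its local distribution function is a sum of functions of its terms and, through the normalizing constant, of its parents. The factors for $\mathbf E(\mathbf C)$, summed over $\mathbf C\setminus\mathbf S$ with the selection variables set to 1, give a function of the boundary. This proves the inclusion.

For equality, fix $\mathbf W$ and a generator $\mathbf T$ with at least two members. Lifting changes log probabilities only by functions of single variables. By Lemma 1, it therefore suffices to find coefficients in the binary version for which $\partial_{\mathbf T}\log p(\mathbf w)\ne0$. All coefficients not mentioned below are zero. We write $\mathbf x$ for a configuration of $\mathbf T$, $|\mathbf x|$ for its number of ones, and $\mathbf 1$ for the configuration of all ones.

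If $\mathbf T$ is a term, give that term coefficient 1. Then $\log p(\mathbf w)$ is $\prod_{X\in\mathbf T}x$ plus a function that does not involve the head, and we are done.

If $\mathbf T=\mathbf{Pa}_Y$ with $Y\in\mathbf W\cup\mathbf S$, give $Y$ intercept $\log t$ and main effects 1. Then

$$\partial_{\mathbf T}\log p(\mathbf w)=-\partial_{\mathbf T}\log\left(1+te^{|\mathbf x|}\right).\tag{5}$$

At $\mathbf x=\mathbf 1$, the derivative in $t$ is a rational function with a pole at $-e^{-|\mathbf T|}$. Hence Equation 5 is non-zero for some $t>0$. This case covers a cluster that consists of one selection variable.

It remains to treat the boundary $\mathbf T$ of a cluster $\mathbf C$ for which $\mathbf C_0=\mathbf C\setminus\mathbf S$ is non-empty. Call the members of $\overline{\mathbf C}\setminus\mathbf C_0$ *evidence nodes*. The arcs that leave nodes of $\mathbf C_0$ connect $\mathbf E(\mathbf C)$. From each node of $\mathbf C_0$, choose one arc to a child in $\mathbf E(\mathbf C)$, and call it a *pointer*. The pointers form a forest, and following them always leads to an evidence node.

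Extend this forest to a spanning tree of $\mathbf E(\mathbf C)$, using arcs that leave nodes of $\mathbf C_0$. Attach each member of $\mathbf T\setminus\mathbf E(\mathbf C)$ as a leaf, by one of its arcs into $\mathbf E(\mathbf C)$. In the resulting tree, each evidence node is a leaf or has no children. We allow intercepts in $\mathbf E(\mathbf C)$ and main effects along the arcs of the tree.

Let $H$ be a node of $\mathbf C_0$ with no parent in $\mathbf C_0$, and let its intercept be $\log t$. Its parents lie in $\mathbf T$. Write $t\alpha(\mathbf x)$ for its odds given its parents, and $t\beta(\mathbf x)$ for its odds given all the evidence. Summing over $\mathbf C_0$ gives

$$p(\mathbf w)\propto\gamma(\mathbf x)\,\frac{1+t\beta(\mathbf x)}{1+t\alpha(\mathbf x)},$$

where $\alpha$, $\beta$, and $\gamma$ do not depend on $t$. At $\mathbf x=\mathbf 1$, the derivative of $\partial_{\mathbf T}\log p$ in $t$ has a pole at $-1/\beta(\mathbf 1)$, provided that

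$$\beta(\mathbf 1)\ne\alpha(\mathbf x)\ \text{ for all }\mathbf x,\qquad\beta(\mathbf 1)\ne\beta(\mathbf x)\ \text{ for all }\mathbf x\ne\mathbf 1.\tag{6}$$

These are finitely many conditions on analytic functions, so we may satisfy them one at a time. By continuity, we may use limits of main-effects regressions, as long as the evidence keeps positive probability. In such a limit, a node can copy a parent, or can equal the indicator that one parent is at most another.

For the first condition, let each node on the pointer path from $H$ copy its predecessor, and let all other nodes, including $H$, be fair coins. Then $H=1$ has prior probability $1/2$ and has probability 1 given $\mathbf 1$.

For the second condition, let $\mathbf D$ be the set of nodes that are 0 in $\mathbf x$. Among the tree paths from $H$ to $\mathbf D$, take one with the fewest colliders, and let $U$ be its end. Any evidence node in its interior is a collider. From each collider, follow zero or more pointers to an evidence node. Because we are in a tree, these branches are disjoint and meet the path only where they start. No branch ends in $\mathbf D$, for the path from $H$ to its end would have fewer colliders.

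Now let each non-collider on the path copy its parent on the path, if it has one. Let each collider indicate that its neighbor nearer to $H$ is at most its neighbor nearer to $U$. Copy the colliders down their branches, and let all other nodes be fair coins.

Under both $\mathbf x$ and $\mathbf 1$, every collider must equal 1, and therefore $H\le U$. The evidence $\mathbf x$ is possible, with all non-colliders 0, and it forces $H=0$. The evidence $\mathbf 1$ is possible with all non-colliders, including $H$, equal to 1. The two posteriors differ, and Equation 6 follows. □

We next collect some properties of the criterion. We say that $Y\in\mathbf W$ is *terminal* in $\mathbf W$ if it is an ancestor of no other member of $\mathbf W\cup\mathbf S$.

**Lemma 2**

(a) *Let $Y$ be terminal in $\mathbf W$. If $\mathbf{Pa}_Y\subseteq\mathbf W$, then $K_{\mathbf g}(Y|\mathbf W\setminus\{Y\})=\Delta_Y$. Otherwise, this complex consists of all subsets of $\mathbf B\setminus\{Y\}$, where $\mathbf B$ is a boundary containing $Y$.*

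(b) *If $Y\in\mathbf A(\mathbf W)$, and $\mathbf T\subseteq\mathbf W$ is a term with head $Y$ or a subset of $\mathbf{Pa}_Y$, then $\mathbf T\in K_{\mathbf g}(\mathbf W)$.*

(c) *If $p$ is faithful and $p\in M(\mathbf m)$, then every term of $\mathbf g$ contained in $\mathbf O$, and every non-empty boundary of a cluster of $\mathbf O$, is a term of $\mathbf m$.*

(d) *Suppose that $\mathbf A(\mathbf U)\subseteq\mathbf A(\mathbf W)$ and that $\mathbf A(\mathbf U)\setminus\mathbf U$ is disjoint from $\mathbf W$. Then each cluster $\mathbf C'$ of $\mathbf U$ lies in a cluster $\mathbf C$ of $\mathbf W$, and $\overline{\mathbf C'}\subseteq\overline{\mathbf C}$. Also, if $X\in\mathbf U$ lies in a cluster $\mathbf C$ of $\mathbf W$, then every member of $K_{\mathbf g}(\mathbf U)$ that contains $X$ lies in $\overline{\mathbf C}$.*

**Proof:** (a) Among the nodes of $\mathbf A(\mathbf W)$, only $Y$ has $Y$ in its family.

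(b) Either $\mathbf{Fa}_Y\subseteq\mathbf W$, or $\mathbf{Fa}_Y\cap\mathbf W$ lies in a boundary.

(c) Such a set $\mathbf T$ belongs to $K_{\mathbf g}(\mathbf W)$ whenever $\mathbf T\subseteq\mathbf W$. For a term, this is (b). For the boundary of $\mathbf C$, Equation 4 gives $\mathbf E(\mathbf C)\subseteq\mathbf A(\mathbf W)$, so $\mathbf C$ lies in a cluster of $\mathbf W$ whose boundary contains $\mathbf T$. Now apply Equation 3 to the last member of $\mathbf T$.

(d) Every link for $\mathbf U$ is a link for $\mathbf W$, which gives the first claim. A generator containing $X$ lies in a family that contains $X$, or is the boundary of a cluster $\mathbf C'$ linked to $X$. In the latter case $\mathbf C'\subseteq\mathbf C$. □

These results apply in particular when the generating structure is a structure $\mathbf m$ on $\mathbf O$. By Theorem 1, $K_{\mathbf m}(\mathbf W)$ is the union of the $K_q(\mathbf W)$ over $q\in M(\mathbf m)$. By Lemma 2(c), $M(\mathbf m)\subseteq M(\mathbf m')$ implies that each term of $\mathbf m$ is a term of $\mathbf m'$. Thus, equivalent structures have the same complexes $K(\mathbf W)$ and the same terms.

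**Theorem 2** *Suppose that $\mathbf S$ is empty. A set $\mathbf F\subseteq\mathbf O$ is the family of an unsaturated node of $\mathbf g$ if and only if $K_{\mathbf g}(\mathbf F)$ contains every pair from $\mathbf F$ but does not contain $\mathbf F$. If $Y$ is that node, then $K_{\mathbf g}(\mathbf F)$ consists of the subsets of $\mathbf F\setminus\{Y\}$ and the terms with head $Y$.*

**Proof:** If $\mathbf F=\mathbf{Fa}_Y$, then Lemma 2(a) and (b) give the stated form of $K_{\mathbf g}(\mathbf F)$, and hence the forward implication. Conversely, take $Y$ terminal in $\mathbf F$. The complex $K_{\mathbf g}(Y|\mathbf F\setminus\{Y\})$ contains every singleton of $\mathbf F\setminus\{Y\}$ but not their union. It is therefore not the collection of all subsets of a set. By Lemma 2(a), it is $\Delta_Y$, so $Y$ is unsaturated and has family $\mathbf F$. □

## 4 The Minimal Structures for a Distribution

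A structure $\mathbf m$ on $\mathbf O$ is *minimal* for $p$ if $p\in M(\mathbf m)$ and no structure has a strictly smaller model containing $p$. With hidden variables, there can be many inequivalent minimal structures. In this section, we show that all of them arise from causal orderings.

Let $\mathbf O_0$ be the set of observed ancestors of $\mathbf S$. An ordering $\tau$ of $\mathbf O$ is *admissible* if it begins with $\mathbf O_0$, in any order, and lists every other variable after its observed proper ancestors. Without selection, these are the causal orderings. Let $\mathbf m_\tau$ be the structure in which $Y$ has the complex $K_{\mathbf g}(Y\,|\,\text{predecessors of }Y\text{ in }\tau)$. By Equation 3 and Theorem 1, $p\in M(\mathbf m_\tau)$.

We say that a node is *immoral* if its parent set is non-empty and is not a term. When all nodes are saturated, this has its usual meaning: two of the parents are not adjacent.

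**Lemma 3** *Let $\tau$ be admissible. In $\mathbf m_\tau$, a node outside $\mathbf O_0$ has the same parents and complex as in $\mathbf g$ if its parents in $\mathbf g$ are all observed, and is saturated otherwise. No node of $\mathbf O_0$ is immoral.*

**Proof:** Let $\mathbf U$ be the initial segment of $\tau$ that ends at $Y$. If $Y\notin\mathbf O_0$, then $Y$ is terminal in $\mathbf U$, and $\mathbf U$ contains its observed parents. Lemma 2(a) gives the first claim.

Suppose that $Y\in\mathbf O_0$ has a non-empty parent set $\mathbf P$ in $\mathbf m_\tau$. Let $\mathbf W$ be the initial segment that ends at the last member of $\mathbf P$. Both $\mathbf A(\mathbf U)$ and $\mathbf A(\mathbf W)$ equal the set of ancestors of $\mathbf S$. By Lemma 2(d), $\mathbf P$ lies in the boundary of the cluster of $\mathbf W$ that contains $Y$. Hence $\mathbf P\in K_{\mathbf g}(\mathbf W)$, and $\mathbf P$ is a term of $\mathbf m_\tau$. □

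**Theorem 3** *If $p$ is faithful to $\mathbf g$ and $p\in M(\mathbf m)$, then $M(\mathbf m_\tau)\subseteq M(\mathbf m)$ for some admissible $\tau$. Consequently, every minimal structure is equivalent to some $\mathbf m_\tau$.*

**Proof:** Let $\sigma=(Y_1,\ldots,Y_n)$ be an ordering consistent with $\mathbf m$, and put

$$\mathbf O_i=\mathbf O\cap\mathbf A(\{Y_1,\ldots,Y_i\}).$$

Let $\tau$ list $\mathbf O_0$ in the order $\sigma$, followed by $\mathbf O_1\setminus\mathbf O_0,\ \mathbf O_2\setminus\mathbf O_1,\ldots$, each in an order consistent with $\mathbf g$. This ordering is admissible.

Fix $q\in M(\mathbf m_\tau)$ and $i$, and write $Y=Y_i$ and $\mathbf W=\{Y_1,\ldots,Y_i\}$. Because $\mathbf O_i$ is an initial segment of $\tau$, its distribution under $q$ is the product of the local distribution functions of its members. We claim that each factor has one of two types.

- *Type I.* Its variables lie in $\overline{\mathbf C}$ for some cluster $\mathbf C$ of $\mathbf W$.
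- *Type II.* Its variables lie in $\mathbf W$, and its logarithm is a sum of functions of members of $K_{\mathbf g}(\mathbf W)$ and functions that do not involve $Y$.

Consider the factor for $X\in\mathbf O_i$, and let $\mathbf U$ be the initial segment of $\tau$ that ends at $X$. If $X\in\mathbf O_0$ and $X$ precedes $Y$ in $\sigma$, then $\mathbf U\subseteq\mathbf W\setminus\{Y\}$, and the factor has type II.

In every other case, Lemma 2(d) applies to $\mathbf U$ and $\mathbf W$. Indeed, $\mathbf U\subseteq\mathbf O_i$ gives $\mathbf A(\mathbf U)\subseteq\mathbf A(\mathbf W)$. If $X\notin\mathbf O_0$, then $\mathbf A(\mathbf U)\setminus\mathbf U$ has no observed member. If $X\in\mathbf O_0$, then its observed members follow $X$, and hence $Y$, in $\sigma$. Three cases remain.

1. $X\notin\mathbf W$. The second claim of Lemma 2(d) gives type I.
2. $X\in\mathbf W\setminus\mathbf O_0$. By Lemma 2(a), either the family of $X$ in $\mathbf m_\tau$ is the boundary of a cluster of $\mathbf U$, which gives type I, or $X$ has its family and complex from $\mathbf g$. In the latter case, the factor has type II if that family lies in $\mathbf W$, and type I if it does not.
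3. $X=Y\in\mathbf O_0$. Here $\mathbf U\subseteq\mathbf W$, so Lemma 2(d) gives $K_{\mathbf g}(\mathbf U)\subseteq K_{\mathbf g}(\mathbf W)$. The terms with head $Y$ in $\mathbf m_\tau$ belong to $K_{\mathbf g}(\mathbf U)$, and the normalizing constant does not involve $Y$. The factor has type II.

This proves the claim. Now sum over $\mathbf O_i\setminus\mathbf W$. Since $\overline{\mathbf C}$ meets no cluster other than $\mathbf C$, the factors of type I yield a product of functions of boundaries. Therefore

$$K_q(Y|\mathbf W\setminus\{Y\})\subseteq K_{\mathbf g}(Y|\mathbf W\setminus\{Y\})=K_p(Y|\mathbf W\setminus\{Y\}).$$

This holds for every $i$, so Equation 3 gives $q\in M(\mathbf m)$. □

## 5 The Meaning of a Selected EBNC

Given a data set $D$ of $N$ independent cases from $p$, the BIC score of Heckerman and Meek for a candidate network with structure $\mathbf m$ is

$$\sup_q\ \log q(D)-\frac{d(\mathbf m)}{2}\log N,\tag{7}$$

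where $q$ ranges over the distributions of the candidate. We take as candidates all the models $M(\mathbf m)$ on $\mathbf O$. When there is no selection and the generating network consists of EBNCs, we may instead take all networks of EBNCs on $\mathbf O$. A table counts as an EBNC.

Suppose that $p$ is faithful. With either choice, the highest-scoring structure is minimal with probability tending to one. The argument is the usual one (Haughton, 1988). Let $d^*$ be the least dimension of a structure whose model contains $p$. Some candidate of dimension $d^*$ contains $p$; for networks of EBNCs, this follows from Theorem 3 and Lemma 3. Its log likelihood is within $O_p(1)$ of the unrestricted maximum. A candidate with $p\notin M(\mathbf m)$ falls behind it by an amount of order $N$, because $M(\mathbf m)$ is closed in the open simplex. A candidate with $d(\mathbf m)>d^*$ falls behind by at least $\frac12\log N-O_p(1)$. Every other candidate has a minimal structure.

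We call an unsaturated node of $\mathbf m$ *compelled* if it has the same parents in every equivalent structure. By Theorem 2, it then has the same complex as well. The exception to keep in mind is a triangle of main-effects regressions. Its model is that of no three-way interaction, and any of its three variables can come last.

**Lemma 4** *Let $\mathbf m$ and $\mathbf m^*$ be equivalent structures.*

(a) *The families of their unsaturated nodes are the same. An unsaturated node $Y$ of $\mathbf m$ is compelled if it is immoral, or if the degree of $\Delta_Y$ is at most $|\mathbf{Pa}_Y|-2$.*

(b) *If $Y$ has an immoral ancestor in $\mathbf m$, then it has one in $\mathbf m^*$.*

**Proof:** (a) The first claim follows from Theorem 2. Suppose that the family $\mathbf F$ of $Y$ is the family of $X\ne Y$ in $\mathbf m^*$. Then $K_{\mathbf m}(\mathbf F)$ contains both $\mathbf F\setminus\{X\}$ and $\mathbf F\setminus\{Y\}$. By Theorem 2, the former is a term with head $Y$ in $\mathbf m$, so $\Delta_Y$ has degree $|\mathbf{Pa}_Y|-1$. The latter is a term of $\mathbf m^*$, and hence of $\mathbf m$, so $Y$ is not immoral.

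(b) Let $\mathbf T$ be the parent set in $\mathbf m$ of an immoral ancestor of $Y$, and let $\mathbf W$ be the set of ancestors of $\mathbf T\cup\{Y\}$ in $\mathbf m^*$. By Lemma 2(b), $\mathbf T\in K_{\mathbf m}(\mathbf W)=K_{\mathbf m^*}(\mathbf W)$.

We now work in $\mathbf m^*$, where $\mathbf W$ has no clusters. Since $\mathbf T$ is not a term, $\mathbf T\subseteq\mathbf{Pa}_X$ for some $X\in\mathbf W$. Take the earliest such $X$. It is not an ancestor of $\mathbf T$, so it is an ancestor of $Y$. Suppose that $\mathbf{Pa}_X$ is a term, with head $X'$. If $X'\in\mathbf T$, then $\mathbf T$ is a term. Otherwise $\mathbf T\subseteq\mathbf{Pa}_{X'}$, contrary to the choice of $X$. Hence $X$ is immoral. □

We can now state our main result.

**Theorem 4** *For almost all parameters of the generating network, the following statements hold for every structure $\mathbf m$ that is minimal for $p$. In particular, with probability tending to one, they hold for the structure selected by Equation 7.*

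1. *If $Y$ is an unsaturated node of $\mathbf g$ that is not an ancestor of $\mathbf S$, and its family is observed, then that family is the family of an unsaturated node of $\mathbf m$. When $\mathbf S$ is empty, $\mathbf m$ has no other unsaturated nodes.*
2. *Let $Y$ be a compelled unsaturated node of $\mathbf m$. Suppose that $\mathbf S$ is empty, or that $Y$ has an immoral ancestor in $\mathbf m$. Then the parents of $Y$ in $\mathbf m$ are exactly its parents in $\mathbf g$. In particular, $Y$ has no hidden parent. Moreover, $Y$ is not an ancestor of $\mathbf S$, and $p(y|\mathbf{pa}_Y)$ is its local distribution function in the generating network.*

**Proof:** By Theorem 1, we may assume that $p$ is faithful. By Theorem 3, $\mathbf m$ is equivalent to some $\mathbf m_\tau$. Statement 1 holds for $\mathbf m_\tau$ by Lemma 3, and passes to $\mathbf m$ by Lemma 4(a).

In statement 2, $Y$ has the same parents and complex in $\mathbf m_\tau$ as in $\mathbf m$. We claim that $Y\notin\mathbf O_0$. This is clear if $\mathbf S$ is empty. Otherwise, $Y$ has an immoral ancestor in $\mathbf m_\tau$ by Lemma 4(b), whereas $\mathbf O_0$ is an initial segment with no immoral node.

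Since $Y$ is unsaturated and lies outside $\mathbf O_0$, Lemma 3 shows that it has its parents from $\mathbf g$. Finally, the selection variables are non-descendants of $Y$, so conditioning on them does not change its distribution given its parents. □

In the first account of Section 2, the score selects a main-effects regression for $Y$ on $X_1,X_2,X_3$. This node is compelled by Lemma 4(a). Assuming no selection, we may conclude that the $X_i$ are all the direct causes of $Y$. In the other two accounts, the score selects only saturated nodes. The third account is instructive: the posterior of $Y$ is an EBNC there, yet the selected network does not use it. More generally, generic tables and hidden variables never give rise to an unsaturated node in a minimal structure.

The theorem also identifies the effects of $Y$. Without selection, the distribution of the other observed variables after an intervention that sets $Y=y$ is $p(\mathbf o)/p(y|\mathbf{pa}_Y)$, however the rest of the network is confounded. We note that the noisy-OR model has no counterpart of Theorem 4, because an independent hidden cause is absorbed into its leak probability.

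The conditions in statement 2 cannot be weakened.

**Theorem 5** *Let $Y$ be an unsaturated node of a structure $\mathbf m$. If $Y$ is not compelled, then there is a generating network without selection in which $Y$ has different parents, and for whose faithful distributions $\mathbf m$ has the least possible dimension. If $Y$ has no immoral ancestor, then there is such a network with selection.*

**Proof:** It suffices to find a network that gives $Y$ different parents and generates exactly $M(\mathbf m)$. Its faithful distributions are then faithful to $\mathbf m$ by Theorem 1. By Lemma 2(c), any structure containing one of them has all the terms of $\mathbf m$.

In the first case, take an equivalent structure in which $Y$ has different parents.

In the second, let $\mathbf A$ be the set of ancestors of $Y$. The distributions of $\mathbf A$ under $\mathbf m$ are exactly the normalized products of positive functions of the terms in $\mathbf A$. One inclusion holds because each normalizing constant depends on a parent set, which is empty or a term. For the other, sum out the variables in reverse order. Each has a regression of the required form and leaves behind a function of its parent set.

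Following Lauritzen (1999), delete the arcs within $\mathbf A$, and add for each of these terms a saturated selection variable having that term as its parent set. The resulting network generates $M(\mathbf m)$, and $Y$ has no parents in it. □

## 6 A More Efficient Method for Finding Direct Causes

Finding the highest-scoring network of tables is NP-hard, even in the large-sample limit (Chickering et al., 2004). In this section, we obtain the causal families without finding the whole network. The procedure removes one variable at a time, as do those of Tashiro et al. (2014) and Akbari et al. (2021).

Fix $k\ge1$, and let $n=|\mathbf O|$. We say that $p$ has *degree at most $k$* if it belongs to the model of some structure on $\mathbf O$ whose complexes all have degree at most $k$. This condition concerns only the observed distribution, and does not bound the number of parents. We call a node of $\mathbf g$ *large* if it has at least $k+2$ parents, its family is observed, and it is not an ancestor of $\mathbf S$. Without selection, smaller unsaturated families can be found by applying Theorem 2 to all sets of at most $k+2$ variables. The difficulty lies in the large nodes.

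Start with $\mathbf W=\mathbf O$. Consider each $Y\in\mathbf W$ for which $K_p(Y|\mathbf W\setminus\{Y\})$ has degree at most $k$, and let $\mathbf R$ be the union of the members of that complex. Apply either of the following steps to any such $Y$, and repeat until neither applies.

- *Discard.* If $|\mathbf R|\le k+1$, remove $Y$ from $\mathbf W$.
- *Report.* Suppose that $|\mathbf R|\ge k+2$ and that, for every $\mathbf U\subseteq\mathbf O$ with $Y\in\mathbf U$ and $|\mathbf U|\le k+4$, the complex $K_p(\mathbf U)$ contains every pair from $\mathbf U\cap(\mathbf R\cup\{Y\})$. Report $\mathbf R$ as the direct causes of $Y$, and remove $Y$ from $\mathbf W$.

With data, we fit a regression of $Y$ on $\mathbf W\setminus\{Y\}$ that includes all sets of at most $k+1$ inputs. We accept degree at most $k$ when the coefficients for sets of $k+1$ inputs vanish, and read $\mathbf R$ from the other coefficients. We estimate $K_p(\mathbf U)$ from the table of counts. An estimate is treated as zero when its absolute value is below $N^{-1/4}$.

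**Theorem 6** *For almost all parameters of the generating network, if $p$ has degree at most $k$, then with probability tending to one the procedure reports exactly the large nodes, each with its true parents. It uses at most $n^2$ regressions of degree $k+1$ and $O(n^{k+4})$ tables of at most $k+4$ variables.*

**Proof:** The counts are immediate. Assume that $p$ is faithful and, for now, that all tests are answered correctly.

By Lemma 2(c), every observed term of $\mathbf g$ has at most $k+1$ members. By Theorem 3 and the remark after Lemma 2, there is an admissible $\tau$ for which the terms of $\mathbf m_\tau$ also have at most $k+1$ members. A node with at least $k+2$ parents in $\mathbf m_\tau$ is then unsaturated and immoral, and so is large by Lemma 3.

We maintain two invariants:

(i) every cluster of $\mathbf W$ has at most $k+1$ nodes on its boundary;

(ii) the family of every unreported large node lies in $\mathbf W$.

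Both hold initially, the first by Lemma 2(c). Removing a terminal node preserves (i), by Lemma 2(d).

Suppose that $Y$ is discarded. If it is not terminal, then $\mathbf A(\mathbf W)$ is unchanged, and $Y$ merges with the clusters linked to it into one cluster with boundary $\mathbf R$. Thus (i) is preserved. By Lemma 2(b), any member of the family of an unreported large node has $|\mathbf R|\ge k+2$. Thus (ii) is preserved.

Suppose that $Y$ is reported. Put $\mathbf F=\mathbf R\cup\{Y\}$, and let $Z$ be the last member of $\mathbf F$ in $\tau$. If $Z$ had at most $k+1$ parents in $\mathbf m_\tau$, some $X\in\mathbf F$ would lie outside its family. Let $\mathbf U$ consist of that family, $X$, and $Y$. Then $X$ and $Z$ would be independent given the rest of $\mathbf U$, and the test would fail. Hence $Z$ is large, and its family lies in $\mathbf W$ by (ii). Because $\tau$ is admissible, $Z$ has no proper descendant in $\mathbf F$.

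Consider a generator of $K_{\mathbf g}(\mathbf W)$ that contains $Y$ and $Z$. If it came from the family of a node $X\ne Z$, then $X$ would be a child of $Z$ in $\mathbf F$. If it were the boundary of a cluster $\mathbf C$, then $Z$ would have a child in $\mathbf E(\mathbf C)$. Since $Z$ is not an ancestor of $\mathbf S$, Equation 4 would give it a proper descendant on that boundary, and hence in $\mathbf F$. Every such generator therefore comes from the family of $Z$, and $Y\in\mathbf{Fa}_Z$.

If $Y$ were a parent of $Z$, then $K_p(Y|\mathbf W\setminus\{Y\})$ would contain $\mathbf{Pa}_Z\setminus\{Y\}$, which has more than $k$ members. Hence $Y=Z$. The preceding paragraph now shows that $Y$ has no child in $\mathbf A(\mathbf W)$. Thus $Y$ is terminal, $\mathbf R=\mathbf{Pa}_Y$, and both invariants are preserved.

Next, suppose that some large node is unreported. It has a descendant $Y$ that is terminal in $\mathbf W$. By Lemma 2(a) and (i), the complex for $Y$ has degree at most $k$, and either $|\mathbf R|\le k+1$ or $Y$ is large with $\mathbf R=\mathbf{Pa}_Y$. In the latter case, $Y$ passes the test by Lemma 2(b). Hence the procedure does not stop until every large node is reported.

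It remains to justify the tests. The expected conditional log likelihood of each regression is strictly concave and has a finite maximizer, because $p$ is positive. By the implicit function theorem, the maximizer is an analytic function of $p$. If the true complex has degree at most $k$, the maximizer consists of the true coefficients.

If the true complex has higher degree, then (i) and the bound on terms imply that $Y$ is a parent of a node $X$ with $\mathbf{Fa}_X\subseteq\mathbf W$ and at least $k+2$ parents. In the binary version, give $X$ an intercept and main effects from exactly $k+2$ parents, including $Y$, and set all other coefficients to zero. By Equation 5, we can arrange that the regression for $Y$ has degree exactly $k+1$. At the lift of this distribution, the maximizer has a non-zero coefficient for a set of $k+1$ inputs. By Lemma 1, that coefficient is non-zero for almost all parameters.

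Finally, each of the finitely many estimates is a smooth function of the empirical distribution near $p$, and so has error $O_p(N^{-1/2})$. With probability tending to one, the threshold $N^{-1/4}$ classifies all of them correctly. □

For example, consider a complete graph in which every node is a main-effects logistic regression, that is, a fully connected sigmoid belief network (Neal, 1992). A faithful distribution satisfies no conditional independence, so methods based on independence orient none of its arcs. With $k=1$, the procedure finds the direct causes of all but the first three variables. It does so without assuming that hidden variables or selection bias are absent.
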